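# A VARIABLE METRIC CUTTING PLANE METHOD FOR NONCONVEX NONSMOOTH MINIMIZATION WITH LOGARITHMIC DEPENDENCE ON THE LIPSCHITZ CONSTANT

Claude

*Autonomous unpublished manuscript*

A randomized feasible descent method is given for constrained problems on $\mathbf R^n$ whose functions are $L$-Lipschitz but need not be convex or semismooth. From a feasible point with optimality gap at most $\Delta$, it finds with high probability a Goldstein $(\delta,\varepsilon)$-stationary point using $\tilde O(n^2(1+\Delta/(\delta\varepsilon)))$ exact function values. The constant $L$ enters only through a logarithm. For fixed $n\ge2$ and $L\ge\Delta/\delta$, this is optimal up to logarithmic factors, even among methods that receive generalized gradients.

*Key words:* Nonsmooth Optimization, Constrained Minimization, Variable Metric, Cutting Planes, Oracle Complexity.

## 1. Introduction

The problem is to minimize $f$ over $S=\{x\in\mathbf R^n:h(x)\le0\}$, where $f$ and $h$ are Lipschitz on $\mathbf R^n$ with a known constant $L$. We are given $x_1\in S$ and a number $\Delta\ge f(x_1)-\inf_S f$. An *evaluation* at $y$ reports whether $y\in S$, and returns $f(y)$ if it is and $h(y)$ if it is not. This is the information used by Mifflin's feasible point method [19], less the generalized gradients.

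Let $\partial$ denote the generalized gradient [7] and $B(x,\delta)$ the closed Euclidean ball. As in [19], put

$$M(y)=\begin{cases}\partial f(y),&h(y)<0,\\ \operatorname{conv}(\partial f(y)\cup\partial h(y)),&h(y)=0,\\ \partial h(y),&h(y)>0.\end{cases}$$

A point $x\in S$ is *$(\delta,\varepsilon)$-stationary* if the compact set $\operatorname{conv}\bigcup_{y\in B(x,\delta)}M(y)$ contains a vector of norm at most $\varepsilon$. Without a constraint this is Goldstein's notion [11].

The method of [19] finds stationary points in the limit under a semismoothness hypothesis. That paper gives no bound on the work, and it leaves open how to update the metric and how to scale $h$. For unconstrained problems, the following evaluation counts for randomized methods are now known. Here $T=1+\Delta/(\delta\varepsilon)$, and $\tilde O$ hides logarithms.

| Source | Information | Evaluations |
|---|---|---|
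| Zhang et al. [22], Davis et al. [8] | values and gradients | $\tilde O(T\,L^2/\varepsilon^2)$ |
| Davis et al. [8] | values and gradients | $\tilde O(T\,nL/\varepsilon)$ |
| Kornowski and Shamir [16] | values, possibly stochastic | $O(T\,nL^2/\varepsilon^2)$ |
| Theorem 1, with or without a constraint | exact values | $\tilde O(T\,n^2)$ |

Grimmer and Jia [12] extend the first bound to constraints, and Kornowski [14] gives a matching lower bound in high dimension. Deterministic methods need exponentially many evaluations in $n$ [9, 15]. Davis et al. reduce the dependence on $L$ to a logarithm for weakly convex functions, obtaining $\tilde O(Tn)$.

Theorem 1 makes the dependence on $L$ logarithmic for all Lipschitz problems. Up to logarithms, it improves the second bound throughout the range $n<L/\varepsilon$ in which that bound improves the first. It also shows that rescaling $h$ costs only logarithmic factors. Theorem 2 gives a lower bound in the plane. Together they show that, for fixed $n\ge2$, $L$, $\Delta$ and $\delta$, the complexity is $\varepsilon^{-1}$ up to logarithms, where the earlier bounds give $\varepsilon^{-2}$ at best. The factor $n^2$ is the one obtained by Lee, Sidford and Vempala [18] for convex minimization from values. We do not prove that it is necessary.

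Only evaluations are counted, and real arithmetic is exact. The method takes differences at very small scales and is not proposed for numerical use. Its guarantee is probabilistic: it does not exhibit the short convex combination of generalized gradients.

Let $\beta\in(0,1)$ be the permitted probability of failure, and set

$$Q=\max\{Q_0,\ n,\ L/\varepsilon,\ \Delta/(\delta\varepsilon),\ 1/\beta\},\qquad \kappa=1/(4Q),$$

where $Q_0$ is a large absolute constant. In the algorithm and its analysis we replace $f(x)$ by $f(\delta x)/(\delta\varepsilon)$, and likewise $h$. Then $\delta=\varepsilon=1$, $\Delta\le Q$, and $Q$ is a Lipschitz constant. Write $h_+=\max(h,0)$.

**Lemma 1.** *Suppose $x\in S$ is not $(1,1)$-stationary. There is a unit vector $d$ such that, along every segment in $B(x,1)$ with direction $u\in B(d,\kappa)$,*

(a) *$h_+$ is nonincreasing;*

(b) *$f+\frac12|\cdot-x|$ is nonincreasing if the segment starts in $S$.*

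*Moreover, if $y$ is a Gaussian vector with covariance at least $\tau^2I$, then*

$$\Pr\{y\in B(x,1),\ 0<h(y)\le\omega\}\le\omega/\tau\quad\text{for all }\omega>0.\tag{1}$$

**Proof.** Separation gives a unit vector $d$ with $\langle g,d\rangle\le-1$ for all $g\in M(y)$ and $y\in B(x,1)$. Hence $\langle g,u\rangle\le-3/4$. By the mean value theorem [7, Theorem 2.3.7], $h$ decreases at rate at least $3/4$ wherever it is positive. This gives (a). A segment starting in $S$ therefore stays in $S$, and on it $f$ decreases at rate at least $3/4>|u|/2$. This gives (b). Finally, the set in (1) meets each line parallel to $d$ in length at most $4\omega/3$. The conditional density of $y$ on such a line is at most $1/(\tau\sqrt{2\pi})$. ∎

We search for $B(d,\kappa)$ by the center of gravity method in the space of directions, as in [8]. The difficulty is to obtain a cut from a failed step. Suitable gradients may occupy only a fraction $\varepsilon/L$ of the failed segment, which accounts for the factor $L/\varepsilon$ in [8].

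Our replacement for the line search keeps two points, like that of [19]. It repeatedly tries to raise their difference quotient by a fixed factor, by bending the segment at random and sampling its chords. This can succeed only logarithmically often. Once success becomes unlikely, the function is nearly affine on many small Gaussian neighborhoods, and $\tilde O(n)$ values determine an accurate cut.

The principle that nearly maximal difference quotients force approximate linearity comes from differentiability theory [2, 20]. Summing deviations from linearity over scales goes back to [10], and Lemma 6 contains a linearity test in the spirit of [5]. Cuts from Gaussian averages were used for star-convex functions in [17].

## 2. The algorithm

Fix the parameters

$$c=10^{-6},\quad \ell=\lceil C_0\log Q\rceil,\quad \sigma=\ell^{-3/2},\quad \vartheta=\ell^{-2},\quad N=n\ell^5,\quad \lambda_0=Q^{-100}.$$

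The absolute constant $C_0$ is chosen large, and then $Q_0$ is chosen large. Within proofs, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend on neither, and $o(1)$ refers to $Q\to\infty$. A probability is *negligible* if it is $O(Q^{-7})$. By the choice of $C_0$, each bound $e^{-\Omega(\ell)}$ below is smaller than the fixed power of $1/Q$ required of it. A *standard* vector has law $\mathcal N(0,I_n)$. All fresh draws are independent.

Start with $x=x_1$.

**Step 1.** Set $P=B(0,2)$.

**Step 2.** For $u$ uniform in $P$, let $\bar u=\mathbf Eu$ and $\Lambda=(\mathbf E\,uu^{\mathsf T})^{1/2}$. Stop if $\Lambda$ has an eigenvalue below $Q^{-3}$, or if $n\ell$ cuts have been made since Step 1 was last executed.

**Step 3.** Let $v_*=\Lambda^{-1}\bar u/|\Lambda^{-1}\bar u|$, or any unit vector if $\bar u=0$. Draw a standard $\xi_0$ and set

$$v_0=v_*+Q^{-5}\xi_0,\qquad s_0=\frac1{2|\Lambda v_*|},\qquad y=x+s_0\Lambda v_0.$$

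If $y\in S$ and $f(y)\le f(x)-1/8$, replace $x$ by $y$ and go to Step 1.

**Step 4.** Run the search procedure of Section 3. If it fails, stop. If it returns $\hat g$, intersect $P$ with the halfspace

$$\langle\hat g,\Lambda^{-1}u\rangle\le|\hat g|/10\tag{2}$$

and go to Step 2.

On stopping, the algorithm outputs $x$.

## 3. Remarks on the algorithm

The inequalities (2) form the bundle, and $\Lambda^{-2}$ is the variable metric. The set $P$ always contains a neighborhood of the origin, so $\Lambda$ is positive definite. Clearly $\|\Lambda\|\le2$. The standard facts (A1)–(A4) used below are stated in the Appendix.

**Lemma 2.** *Every $u\in P$ satisfies $|\Lambda^{-1}u|\le n+2$. If $\hat g\ne0$ and $\langle\hat g,v_*\rangle\ge-|\hat g|/10$, then (2) removes at least $15$ percent of the volume of $P$.*

**Proof.** We have $\Lambda^2=\Sigma+\bar u\bar u^{\mathsf T}$, where $\Sigma$ is the covariance of $P$. Thus $|\Lambda^{-1}\bar u|\le1$, and the first assertion follows from (A1).

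For $u$ uniform in $P$, the variable $\langle\hat g,\Lambda^{-1}u\rangle/|\hat g|$ has second moment $1$ and mean at least $-0.1$. Its mean is therefore either at least $0.1$, or within $0.21$ standard deviations of $0.1$. By (A1), the removed fraction is at least $1/e-0.21>0.15$. ∎

The search works in coordinates $w$ representing the point $x+\Lambda w$. We call $w$ feasible if that point is in $S$. Define

$$\varphi_0(w)=f(x+\Lambda w)+\tfrac12|\Lambda w|,\qquad \varphi_1(w)=h_+(x+\Lambda w).$$

Both functions are $3Q$-Lipschitz. One evaluation gives $\varphi_1(w)$, and also $\varphi_0(w)$ if $w$ is feasible.

A *state* consists of points $a,b$, numbers $s,\lambda>0$, and a choice $\varphi\in\{\varphi_0,\varphi_1\}$. Its *direction* is $v=(b-a)/s$. It is *valid* if

$$\varphi(b)-\varphi(a)\ge\lambda s.\tag{3}$$

A *random path* for the state is

$$p(t)=a+t(b-a)+\sigma s\,[\omega_1(t)\xi+\omega_2(t)\xi'],\qquad 0\le t\le1,\tag{4}$$

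where $\xi,\xi'$ are standard. On $[\frac14,\frac34]$ we take $\omega_1(t)=\frac14$ and $\omega_2(t)=t-\frac12$. On the two remaining intervals, both functions are continued linearly so as to vanish at $0$ and $1$. They are $1$-Lipschitz.

### Search Procedure

**Switching rule.** Each point evaluated after the initial state is formed has a parameter $t\in(0,1)$. If $\varphi=\varphi_0$ and such a point $w$ is infeasible, replace $(b,s,\lambda,\varphi)$ by $(w,ts,\lambda_0,\varphi_1)$. If a stage is in progress, this ends it.

**Start.** Let $(t',t'')=(Q^{-20},s_0)$ if $Q^{-20}v_0$ is feasible, and $(t',t'')=(Q^{-40},Q^{-20})$ otherwise. Set

$$a=t'v_0,\qquad b=t''v_0,\qquad s=t''-t',\qquad\lambda=\lambda_0.$$

Take $\varphi=\varphi_0$ if $b$ is feasible and $\varphi=\varphi_1$ otherwise. While $s>Q^{-50}$, evaluate the midpoint of $a$ and $b$, with parameter $1/2$. Unless the switching rule applies, keep a half with the larger increment of $\varphi$, and halve $s$.

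**Stages.** Perform at most $\ell$ stages. A stage consists of up to $N\ell$ chord trials followed by up to $\ell$ fitting trials. The procedure fails if it exhausts the trials of a stage, or the stages, without returning.

**Chord trial.** Draw a random path, $t$ uniform in $[0,1]$, and $j$ uniform in $\{1,\dots,2N\}$. Put $\eta=2^{-j}$. Consider the interval $[t,t+\eta]$ if $t+\eta\le1$, and otherwise the two intervals $[t,1]$ and $[0,t+\eta-1]$. Evaluate along the path at the new endpoints. If one of these intervals $[t',t'']$ satisfies

$$\varphi(p(t''))-\varphi(p(t'))>(1+c)\lambda s(t''-t'),$$

replace $(a,b,s,\lambda)$ by $(p(t'),\,p(t''),\,s(t''-t'),\,(1+c)\lambda)$ and end the stage.

**Fitting trial.** Draw $t$ uniform in $[\frac38,\frac58]$ and $j$ uniform in $\{3,\dots,N+2\}$. Put $\eta=2^{-j}$ and $\theta=\vartheta s\eta$. Draw a Gaussian vector $m$ with mean $a+t(b-a)$ and covariance

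$$\left[\sigma^2s^2\left(\tfrac1{16}+(t-\tfrac12)^2\right)-\theta^2\right]I.$$

Draw standard $z_0,\dots,z_{2N}$ and evaluate at the points $m+\theta z_i$. Each has parameter $t$ and the same law as $p(t)$. Define

$$\psi(z)=\frac{\varphi(m+\theta z)-\varphi(m+\theta z_0)}{\lambda s\eta},\quad\text{truncated to }[-3,3].$$

Fit $\alpha_0+\langle\alpha,z\rangle$ to $\psi$ by least squares on $z_1,\dots,z_N$. Put

$$r(z)=\psi(z)-\alpha_0-\langle\alpha,z\rangle,\qquad \hat g=\alpha+\frac1N\sum_{i=N+1}^{2N}r(z_i)z_i.$$

Return $\hat g$ if

$$\alpha_0^2+|\alpha|^2\le16,\qquad\sum_{i=N+1}^{2N}r(z_i)^2\le\ell,\qquad|\hat g|\ge\frac{\vartheta}{10},\qquad\langle\hat g,v_*\rangle\ge-\frac{|\hat g|}{10}.\tag{5}$$

This completes the procedure. It always uses $O(N\ell^2)=O(n\ell^7)$ evaluations. The vector $\hat g$ estimates

$$g=\mathbf E_z[\psi(z)z],\qquad z\text{ standard}.\tag{6}$$

The next result shows that the test (5) makes the cuts reliable.

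**Lemma 3.** *Let $x,d$ be as in Lemma 1, and fix $u\in P\cap B(d,\kappa)$. Consider a fitting trial in which $x+\Lambda(m+\theta z)\in B(x,1)$ whenever $|z|\le Q$. The probability that it returns a vector for which $u$ violates (2) is negligible.*

**Proof.** Condition on everything preceding $z_{N+1}$. We may suppose that the trial has not been interrupted and that the first inequality of (5) holds. If $\varphi=\varphi_0$, define $\psi=3$ at infeasible points for this proof only. This does not affect a trial that returns.

Let $\nu=\Lambda^{-1}u/|\Lambda^{-1}u|$. By Lemma 1, $\psi$ is nonincreasing in direction $\nu$ on $B(0,Q)$. Pairing each $z$ with its reflection in $\nu^\perp$ gives

$$\langle g,\nu\rangle\le3\,\mathbf E\big[|z|\mathbf 1_{|z|>Q}\big]\le1/N.$$

Let $\Gamma=\{z:|\langle z,\nu\rangle|\le\sqrt\ell,\ |\langle\alpha,z\rangle|\le4\sqrt\ell\}$. Its complement has probability at most $4e^{-\ell/2}$, and $|r|\le5\sqrt\ell$ on $\Gamma$.

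If $N\,\mathbf E[r^2\mathbf 1_\Gamma]>\ell^2$, then by (A3) the second inequality of (5) holds with probability $e^{-\Omega(\ell)}$.

Otherwise the variables $r(z_i)\langle z_i,\nu\rangle\mathbf 1_\Gamma(z_i)$, $i>N$, are bounded by $5\ell$ and have total variance at most $\ell^3$. By (A3), their sum is within $\ell^2$ of its mean, except with probability $e^{-\Omega(\ell)}$. Dropping $\mathbf 1_\Gamma$ changes the sum with negligible probability, and changes each mean by at most $1/N$. Since $\mathbf E[r(z)z]=g-\alpha$, we obtain $\langle\hat g,\nu\rangle\le2\ell^2/N$. Lemma 2 and (5) now give

$$\langle\hat g,\Lambda^{-1}u\rangle\le2(n+2)\ell^2/N\le6\ell^{-3}\le\vartheta/100\le|\hat g|/10.\qquad∎$$

## 4. Convergence

We state the main theorem in the original units, and then prove the four lemmas from which it follows.

**Theorem 1.** *Let $f$ and $h$ be $L$-Lipschitz on $\mathbf R^n$, let $x_1\in S$, and suppose $f(x_1)-\inf_Sf\le\Delta$. Let $\delta,\varepsilon>0$ and $\beta\in(0,1)$. Then*

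(a) *the iterates are feasible, their objective values decrease, and the algorithm stops after*

$$O\!\left(n^2\Big(1+\frac{\Delta}{\delta\varepsilon}\Big)\log^8Q\right)$$

*exact evaluations; and*

(b) *with probability at least $1-\beta$, its output is $(\delta,\varepsilon)$-stationary.*

**Remark.** Suppose $\varepsilon\le L$ and the following constraint qualification holds for some $\rho\in(0,L]$. For each $x\in S$, every convex combination of elements of the sets $\partial h(y)$, with $y\in B(x,\delta)$ and $h(y)\ge0$, has norm at least $\rho$. Run the algorithm with $(4L/\rho)h$ in place of $h$, which changes only $Q$. Stationarity then gives

$$|(1-\tau)g_f+\tau(4L/\rho)g_h|\le\varepsilon,$$

where $\tau\in[0,1]$ and $g_f,g_h$ are convex combinations of nearby generalized gradients of $f$ and $h$. This forces $\tau\le1/2$. Hence $|g_f+\mu g_h|\le2\varepsilon$ for some $\mu\ge0$, which is an approximate Kuhn–Tucker condition. Its cost depends only logarithmically on $1/\rho$.

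In Lemmas 4–6 we regard $\varphi_0$ as defined everywhere by its formula. A trial computed in this way agrees with the actual trial unless the switching rule ends the stage.

Fix a state and a random path. Put $\Phi(t)=\varphi(p(t))$ on $[0,1]$, and extend $\Phi$ to the real line by $\Phi(t+1)=\Phi(t)+\varphi(b)-\varphi(a)$. Define

$$X(t,\eta)=\frac{\Phi(t+\eta)-\Phi(t)}{\lambda s\eta}-1.$$

With $X_-=X(t-\eta,\eta)$ and $X_+=X(t,\eta)$, define the truncated second difference

$$Z(t,\eta)=\mathbf 1\{X_-+X_+\ge-2\}\,\min\{1,(X_--X_+)^2/4\}.$$

Both $X$ and $Z$ are $1$-periodic in $t$. Let $X_j$ and $Z_j$ be their values at $\eta=2^{-j}$ and uniform $t\in[0,1]$. Call the state *quiet* if a chord trial ends the stage with probability at most $c/(2N)$.

**Lemma 4.** *In a valid quiet state,*

$$\sum_{j=1}^{2N}\mathbf EZ_j\le\tfrac14,\qquad \Pr\{|X_j|>\tfrac12\}\le17c\quad(1\le j\le2N).$$

**Proof.** Put $\pi_j=\Pr\{X_j>c\}$. A chord trial with $X(t,\eta)>c$ ends the stage, so $\sum_j\pi_j\le c$.

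Let $\Psi(q)=\exp(\min\{q,c\})$. The mean of $X_-$ and $X_+$ is $\bar X=X(t-\eta,2\eta)$, and

$$\tfrac12\Psi(X_-)+\tfrac12\Psi(X_+)-\Psi(\bar X)\ \ge\ \tfrac16Z-2\cdot\mathbf 1\{\max(X_-,X_+)>c\}.$$

Indeed, if $X_-,X_+\le c$, the left side equals $e^{\bar X}[\cosh((X_--X_+)/2)-1]\ge Z/(2e)$. Otherwise it is at least $-e^c$. Taking expectations gives

$$\mathbf E\Psi(X_j)-\mathbf E\Psi(X_{j-1})\ge\tfrac16\mathbf EZ_j-4\pi_j.$$

By (3), $\Psi(X_0)\ge1$, while always $\Psi\le e^c\le1+2c$. Summation yields $\sum_j\mathbf EZ_j\le36c$ and $\mathbf E[e^c-\Psi(X_j)]\le6c$. The latter implies $\Pr\{X_j<-1/2\}\le6c/(1-e^{-1/2})\le16c$. ∎

We next couple a fitting trial with a random path. On $[\frac14,\frac34]$ the path is straight, with velocity $sv'$, where $v'=v+\sigma\xi'$. In each coordinate, the covariance matrix of $(\xi/4+(t-\frac12)\xi',\ \xi')$ has determinant $1/16$ and trace at most $9/8$. Its eigenvalues therefore exceed $1/25$. Since $\theta\le\sigma s/5$, we can write, given $t$ and $j$,

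$$p(t)=m+\theta z,\qquad v'=\bar v+(\sigma/5)\chi.\tag{7}$$

Here $z$ and $\chi$ are standard, independent of each other and of the Gaussian pair $(m,\bar v)$. All covariance blocks are multiples of $I$. We use this $m$ in the fitting trial.

Call the state *typical* if, with probability at least $1-c$ over these draws and $z_0$, the vector (6) and the direction $v'$ satisfy

$$|v'|\le3\sqrt n,\qquad|\langle g,v'-v_*\rangle|\le|g|/50.\tag{8}$$

The vector $v'-v_*$ may be long, and it is built from perturbations that the search selects adaptively. Nevertheless, the search has too few choices to align it with $g$.

**Lemma 5.** *The probability that some stage of a given search begins in a state that is not typical is negligible. This probability includes the draw of $\xi_0$.*

**Proof.** Draw in advance all scalars and standard vectors for every possible stage and trial. A *history* lists the decisions made in the Start and, for each completed stage, the trial and the replacement that ended it. There are $Q^{O(1)}$ possibilities for the Start and $O(N\ell)\le Q^2$ for each stage. Hence there are at most $Q^{3\ell}\le\exp(3\ell^2/C_0)$ histories.

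Fix a history and carry out its replacements regardless of the tests. Apply the fresh experiment (7) to the resulting state, and condition on all the scalar draws. Then $s,\lambda,\eta,\varphi$ are deterministic, and $g$ is a function of $(m,z_0)$. Moreover,

$$m=t_*v_0+U,\qquad v'=v_0+W,$$

where $t_*\ge Q^{-40}$ is deterministic. The pair $(U,W)$ is centered Gaussian and independent of $\xi_0$, and its covariance blocks are multiples of $I$.

Each stage adds to the direction an independent Gaussian vector of coordinate variance at most $2\sigma^2$. Thus $W$ has coordinate variance at most $2(\ell+1)\sigma^2\le3/\ell^2$. Each stage, and the final draw of $m$, adds to $U$ a term of coordinate standard deviation at most $Q^{-50}$. Thus that of $U$ is at most $Q^{-49}$. That of $m$ is at least $Q^{-45}$, because of $\xi_0$.

Let $\tilde m$ be $m$ centered and scaled to be standard. Gaussian regression of $W$ on $m$ gives

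$$v'-v_*=Q^{-5}\xi_0+q\tilde m+W',\qquad|q|\le Q^{-4}.$$

Here $W'$ is centered Gaussian, independent of $(m,z_0)$, with coordinate variance at most $3/\ell^2$. In particular, it is independent of $g$. By (A2), except with probability $e^{-\Omega(\ell^2)}$,

$$|\xi_0|,|\tilde m|\le Q,\qquad|W'|\le\sqrt n,\qquad|\langle g,W'\rangle|\le|g|/100.$$

These inequalities imply (8). By Markov's inequality, the state produced by the fixed history fails to be typical with probability at most $c^{-1}e^{-\Omega(\ell^2)}$. Every actual state is produced by some history, so a union bound completes the proof when $C_0$ is large. ∎

**Lemma 6.** *In a valid, quiet and typical state, a fitting trial returns a vector or ends the stage with probability at least $1/2$.*

**Proof.** It suffices to show that (5) holds with this probability when $\varphi$ is defined everywhere. Choose the integer $k$ so that

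$$\frac1{60\sqrt n}<\frac{2^{-k}}{\vartheta}\le\frac1{30\sqrt n}.$$

Then $k>0$ and $j+k\le2N$. Let $E$ be the event that (8) fails or that one of $X_-$, $X_+$, $X(t,2^{-k}\eta)$ exceeds $1/2$ in absolute value. Since $t$ has density $4$, Lemma 4 gives $\Pr(E)\le205c$ and $\mathbf EZ\le1/N$.

Condition on $(j,t,m,\bar v,z_0)$. By Markov's inequality, with probability at least $0.8$ the conditional quantities satisfy

$$\Pr(E)\le1/400,\qquad\mathbf EZ\le10/N.\tag{9}$$

Assume this from now on.

*The function $\psi$ is nearly affine.* With independent standard $\zeta_1,\zeta_2,\zeta$, write

$$z=\frac{\zeta_1+\zeta_2}{\sqrt2},\qquad \frac{\sigma s\eta}5\chi=\theta\frac{\zeta_2-\zeta_1}{\sqrt2}+\tau\zeta,\qquad\tau^2=\Big(\frac{\sigma s\eta}5\Big)^2-\theta^2.$$

Then $\theta/\tau=O(\ell^{-1/2})$, and

$$p(t-\eta)=m-s\eta\bar v+\sqrt2\,\theta\zeta_1-\tau\zeta,\qquad p(t+\eta)=m+s\eta\bar v+\sqrt2\,\theta\zeta_2+\tau\zeta.$$

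Put

$$A=\frac{\Phi(t-\eta)}{\lambda s\eta}+1,\qquad Y(z)=\frac{\varphi(m+\theta z)}{\lambda s\eta},\qquad B=\frac{\Phi(t+\eta)}{\lambda s\eta}-1.$$

Thus $X_-=Y-A$ and $X_+=B-Y$. The variable $A$ depends only on $(\zeta_1,\zeta)$, and $B$ only on $(\zeta_2,\zeta)$.

Consider any event defined by $A$. By (A2), its conditional probability given $\zeta_1$ is an $O(\ell^{-1/2})$-Lipschitz function of $\zeta_1$. It is therefore within $0.1$ of its mean, outside an exceptional set of probability $e^{-\Omega(\ell)}\le1/N$. The same holds for $B$ and $\zeta_2$.

Let $\mu$ be a median of $A$. For nonexceptional $\zeta_1$, each of the events $A\le\mu$ and $A\ge\mu$ has conditional probability at least $1/4$. Since $Y$ does not depend on $\zeta$,

$$\Pr\{|Y-\mu|>\tfrac12\}\le4\Pr\{|X_-|>\tfrac12\}+2/N\le0.02.\tag{10}$$

No quantity in (10) involves $z_0$, which is an independent standard vector. At a further cost of $0.02$ in probability, we may therefore assume $|Y(z_0)-\mu|\le1/2$.

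By (9) and (10), each of the events $|A-\mu|>1$ and $|B-\mu|>1$ has probability at most $0.025$. Their conditional probabilities are thus at most $1/8$ for nonexceptional $\zeta_1$ and $\zeta_2$. When neither occurs, we have $B-A\ge-2$ and $|\frac12(A+B)-Y(z_0)|\le3/2$. Consequently

$$\big|\psi(z)+Y(z_0)-\tfrac12(A+B)\big|\le5\sqrt Z.\tag{11}$$

Take independent copies $\zeta_1',\zeta_2'$, and form the mixed difference $D$ of $\psi$ defined in (A4). Use the same $\zeta$ in its four terms. If $\zeta_1,\zeta_1',\zeta_2,\zeta_2'$ are nonexceptional, then with probability at least $1/2$ over $\zeta$, inequality (11) holds for all four terms. The values of $A$, $B$ and $Y(z_0)$ cancel in the mixed difference. On this event, $D^2$ is at most $100$ times the sum of the four values of $Z$.

As $D$ does not depend on $\zeta$ and $|D|\le12$, we conclude that

$$\mathbf ED^2\le800\,\mathbf EZ+O(1/N)=O(1/N).$$

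By (A4), the function $r_*(z)=\psi(z)-\mathbf E\psi-\langle g,z\rangle$ satisfies

$$\mathbf Er_*^2=O(1/N).\tag{12}$$

*The vector $g$ gives a useful cut.* By (10) and (12), there is a set $\Gamma$ of Gaussian measure at least $0.95$ on which $\psi=Y-Y(z_0)$ and $|r_*|=O(N^{-1/2})$. We have

$$p(t+2^{-k}\eta)=m+\theta z',\qquad z'=z+(2^{-k}/\vartheta)v'.$$

The shift $z'-z$ is independent of $z$, and has length at most $0.1$ when $|v'|\le3\sqrt n$. By (A2) and (9), with positive probability $E$ does not occur and both $z$ and $z'$ lie in $\Gamma$. For such an outcome,

$$\psi(z')-\psi(z)=2^{-k}\big(1+X(t,2^{-k}\eta)\big)\ge2^{-k-1}.$$

Since $N^{-1/2}=O(2^{-k}\ell^{-1/2})$, it follows that $\langle g,v'\rangle\ge\vartheta/4$. By (8), $\langle g,v_*\rangle+|g|/50\ge\vartheta/4$, and hence

$$|g|\ge\vartheta/5,\qquad\langle g,v_*\rangle\ge-|g|/50.\tag{13}$$

*The fit recovers $g$.* Let $q$ be $\psi$ minus an affine function whose coefficient vector has norm at most $4$, and suppose $\mathbf Eq^2=O(1/N)$. Splitting at $|z|^2=n\ell$ and applying Cauchy–Schwarz to the tail gives

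$$\mathbf E[q^2(1+|z|^2)]=O(n\ell/N).$$

By Chebyshev's inequality, an average of $N$ independent copies of $q(z)(1,z)$ is within $N^{-1/2}$ of its mean with probability $1-o(1)$.

Apply this first to $q=r_*$, for which the mean is zero. By (A3), the normalized Gram matrix of the fit is at least $I/2$ with probability $1-o(1)$. Hence $(\alpha_0,\alpha)$ is within $2N^{-1/2}$ of $(\mathbf E\psi,g)$, whose norm is at most $3$. The first inequality of (5) follows, and $\mathbf Er^2=O(1/N)$.

Markov's inequality now gives the second inequality of (5) with probability $1-o(1)$. Applying the preceding estimate to $q=r$ gives $|\hat g-g|\le N^{-1/2}=o(\vartheta)$ with probability $1-o(1)$. The last two inequalities then follow from (13). Altogether, (5) holds with probability at least $0.78-o(1)\ge1/2$. ∎

**Lemma 7.** *Suppose $x$ is not $(1,1)$-stationary and Step 2 does not stop. Except with negligible probability, either Step 3 changes $x$, or the search returns a vector and all its fitting trials satisfy the inclusion required in Lemma 3.*

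**Proof.** Except with negligible probability, all standard vectors drawn have norm at most $Q$. Then the point $y$ of Step 3 satisfies $0.49\le|y-x|\le0.51$, and every state has $|v|\le Q$. Since $s\le Q^{-50}$ during the stages, all evaluated points represent points of $B(x,1)$. So do all points $m+\theta z$ with $|z|\le Q$.

We show next that, except with negligible probability, every state is valid. For fixed $t>0$, the point $x+t\Lambda v_0$ has covariance at least $(tQ^{-8})^2I$. By (1), we may assume that $\varphi_1(Q^{-20}v_0)$ is zero or exceeds $Q^{-35}$. In the latter case the initial state is valid, because $\varphi_1(Q^{-40}v_0)\le4Q^{-39}$.

In the former case, $s_0\le Q^3/2$ shows that $b$ and all possible bisection points have the form $tv_0$, where $t\ge Q^{-20}$ ranges over a fixed set of at most $Q^{54}$ numbers. By (1) and a union bound, we may assume that $\varphi_1$ is zero or exceeds $\lambda_0Q^3$ at each of them. This gives (3) if $b$ is infeasible, and also after a switch during bisection. If $b$ is feasible, the failure of Step 3 gives

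$$\varphi_0(b)-\varphi_0(a)\ge-\tfrac18+0.245-6Q^{-19}\ge\lambda_0s.$$

Ordinary bisection and successful chord trials preserve (3).

Now consider a point evaluated during a stage. Given the state and the parameter $t$, its covariance in the original coordinates is at least $(Q^{-3}\sigma s\,\omega_1(t))^2I$. Also $\omega_1(t)\ge Q^{-7}$ except with probability $2Q^{-7}$; more generally, $\omega_1(t)\ge Q^{-20}$ except with probability $2Q^{-20}$. By (1), the probability that $0<\varphi_1\le\lambda_0s$ at this point, within the ball, is therefore $O(Q^{-20})$. A search evaluates at most $Q^2$ points. Hence, except with negligible probability, a switch during a stage also preserves (3).

Validity implies $\lambda\le3Q|v|\le3Q^2$. There is at most one switch, and every other completed stage multiplies $\lambda$ by $1+c$. Thus only $O(\log Q)<\ell$ stages can be completed.

By Lemma 5, we may assume that every stage begins in a typical state. If that state is not quiet, all its chord trials fail with probability at most $e^{-c\ell/2}$. If it is quiet, all its fitting trials fail with probability at most $2^{-\ell}$, by Lemma 6. Summing over the stages proves the lemma. ∎

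**Proof of Theorem 1.** In normalized units, each change of $x$ preserves feasibility and lowers $f$ by at least $1/8$. There are therefore at most $8\Delta+1$ iterates. Each requires at most $n\ell$ searches, and hence $O(n^2\ell^8)$ evaluations. This proves (a).

Condition on reaching an iterate $x$ that is not $(1,1)$-stationary, and take $d$ from Lemma 1. Let $V$ consist of the $2n$ points that differ from $d$ by $\pm\kappa$ in one coordinate. Initially $V\subset P$. We claim that Step 2 cannot stop while this inclusion holds.

For any unit vector $\nu$, some $u\in V$ has $|\langle\nu,u\rangle|\ge\kappa/\sqrt n$. By Lemma 2, every eigenvalue of $\Lambda$ is then at least $\kappa/((n+2)\sqrt n)\ge Q^{-3}$. Also, after $i$ cuts,

$$(2\kappa/n)^n\le\operatorname{vol}(\operatorname{conv}V)\le\operatorname{vol}P\le0.85^i\,4^n.$$

Thus $i=O(n\log Q)<n\ell$, which proves the claim.

Consequently the algorithm can stop at $x$ only after an exceptional event of Lemma 7, or one of Lemma 3 for some $u\in V$. There are $O(n^2\ell^3)\le Q^3$ such events, so their total probability is $O(Q^{-4})$. Summing over at most $8Q+1$ iterates gives $O(Q^{-3})\le\beta$. ∎

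## 5. A lower bound

The dependence on $\Delta/(\delta\varepsilon)$ in Theorem 1 cannot be improved in general, apart from logarithms. We hide a random valley in the plane. Hidden paths are a classical device for lower bounds [1]. Paths that are unpredictable at every scale were introduced in [3] and applied to smooth stationary points in [6].

**Theorem 2.** *There are absolute constants $c_0,T_0>0$ with the following property. Let $n\ge2$, $S=\mathbf R^n$, and*

$$T_*=\min\{\Delta/(\delta\varepsilon),\ L/\varepsilon\}\ge T_0.$$

*Suppose a randomized method makes at most $q$ queries, receiving $f(y)$ and the whole set $\partial f(y)$ at each. Suppose it outputs a $(\delta,\varepsilon)$-stationary point with probability at least $1/2$ for every $L$-Lipschitz $f$ with $f(0)-\inf f\le\Delta$. Then $q\ge c_0T_*/\log^3T_*$.*

**Proof.** It suffices to treat $n=2$, since further coordinates can be ignored. Let $R=2^K$ be the largest power of two not exceeding $T_*/3$. With independent coefficients $a_{ki}$ uniform in $[0,1]$, put

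$$\gamma(t)=\frac1{4K}\sum_{k=0}^{K-1}\ \sum_{i=1}^{2R/2^k-1}a_{ki}\,\big(2^k-|t-i2^k|\big)_+.$$

This function is $\frac14$-Lipschitz and vanishes outside $(0,2R)$. For $(t,z)\in\mathbf R^2$, write $D=z-\gamma(t)$ and define

$$F_1=|t-R|+\tfrac R4(|D|-3)_+,\qquad F_2=2R+|t|+|z|,\qquad F=\min(F_1,F_2).$$

Then $F$ is $R$-Lipschitz, $F\ge0$, and $F(0)=R$. Hence $f(x)=3\delta\varepsilon F(x/\delta)$ is admissible. Its $(\delta,\varepsilon)$-stationary points correspond to the $(1,\frac13)$-stationary points of $F$. For large $R$, direct comparison shows that

$$F_1\le F_2\ \Rightarrow\ |D|\le20,\qquad F_2\le F_1\ \Rightarrow\ |D|\ge7.$$

*Location of the stationary points.* On a closed unit disc, $D$ varies by less than $3$.

Suppose first that the disc meets $\{F_2\le F_1\}$. By symmetry, assume $D>4$ on it. If the disc meets the line $t=0$, then $z>0$ on it, and we take $u=(0,-1)$. Otherwise we take $u=(-\operatorname{sign}t,-\frac12)$. In both cases $F_1$ and $F_2$ decrease along $u$ at rate at least $1/2$ near the disc.

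Suppose next that $F_1<F_2$ on the disc and that it misses the line $t=R$. By symmetry, assume $D>-3$ on it. Then $F$ decreases at rate at least $1$ along $u=(\operatorname{sign}(R-t),-1)$ near the disc.

In all these cases $|u|\le\sqrt2$. Every convex combination of generalized gradients from the disc thus has norm at least $1/(2\sqrt2)>1/3$. So a $(1,\frac13)$-stationary point satisfies $|t-R|\le1$ and $|D|\le20$.

*Progress of a method.* Count the output as one more query, so that there are at most $q'=q+1$. Call a query a *hit* if $|D|\le20$. At any other query, $F$ agrees locally with $F_2$.

Let $I_{ki}=[(i-1)2^k,(i+1)2^k]$. Say that $(k,i)$ is *guessed* if the first hit with abscissa in $I_{ki}$ exists and has its abscissa in the central half of $I_{ki}$.

Follow the distance from $R$ to the set consisting of $0$, $2R$ and the abscissas of the hits so far. It starts at $R$ and must fall to at most $1$. Suppose a hit at abscissa $t$ lowers it by $J\ge2$. Then $t$ is at distance at least $J$ from all earlier members of the set. Choose $k$ with $2^{k+1}\le J<2^{k+2}$, and let $i$ be an integer nearest to $t/2^k$. The interval $I_{ki}$ lies in $(0,2R)$ and contains no earlier member, so this hit guesses $(k,i)$. A successful run therefore satisfies

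$$R-1\le2q'+\sum_{(k,i)\text{ guessed}}2^{k+2}.\tag{14}$$

*Probability of guessing.* Fix the method's random choices and every coefficient except $a_{ki}$. Until the first hit over $I_{ki}$, the answers do not depend on $a_{ki}$, so the queries follow a fixed sequence. A given query over the central half is a hit for a set of values of $a_{ki}$ of measure at most $\pi_k=320K/2^k$.

Thus, for each $r$, the probability that $(k,i)$ is guessed at the $r$th query over $I_{ki}$ is at most $\pi_k$. If $p_{ki}$ is the probability that it is guessed at all, the expected number of queries over $I_{ki}$ is consequently at least $p_{ki}^2/(2\pi_k)$.

For fixed $k$, an abscissa lies in at most three of these intervals. Hence $\sum_ip_{ki}^2\le6\pi_kq'$, and by Cauchy–Schwarz,

$$\sum_ip_{ki}\le\Big(\frac{2R}{2^k}\cdot6\pi_kq'\Big)^{1/2}\le62\cdot2^{-k}\sqrt{KRq'}.$$

Since (14) holds with probability at least $1/2$, taking expectations gives

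$$(R-1)/2\le2q'+248K^{3/2}\sqrt{Rq'}.$$

Therefore $q'=\Omega(R/K^3)$, and the theorem follows. ∎

## Appendix

**(A1)** Let a convex body in $\mathbf R^n$ have centroid $\bar u$ and covariance $\Sigma$. Each of its points satisfies $|\Sigma^{-1/2}(u-\bar u)|\le n+1$ [13, Theorem 4.1]. A halfspace containing a point with $|\Sigma^{-1/2}(u-\bar u)|\le t$ contains at least the fraction $1/e-t$ of its volume [4, Theorem 3].

**(A2)** If $z$ is standard and $F$ is $\rho$-Lipschitz, then

$$\Pr\{|F(z)-\mathbf EF(z)|>t\}\le2e^{-t^2/(2\rho^2)}.$$

In particular, $\Pr\{|z|>\sqrt n+t\}\le2e^{-t^2/2}$. The laws of $z$ and $z+w$ differ in total variation by at most $|w|/2$.

**(A3)** Let $H$ be a sum of independent variables bounded in absolute value by $b$, with total variance at most $V$. Bernstein's inequality gives

$$\Pr\{|H-\mathbf EH|>t\}\le2\exp\!\big(-t^2/(2V+2bt)\big).$$

If the summands are nonnegative, then $\Pr\{H\le\frac12\mathbf EH\}\le\exp(-\mathbf EH/(8b))$. For independent standard $z_i$, the matrix $N^{-1}\sum_{i\le N}(1,z_i)(1,z_i)^{\mathsf T}$ tends to the identity in operator norm, in probability, as $N/n\to\infty$. See [21].

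**(A4)** Let $\psi$ be square integrable for the standard Gaussian measure, and put $F(\zeta_1,\zeta_2)=\psi((\zeta_1+\zeta_2)/\sqrt2)$. For four independent standard vectors, let

$$D=F(\zeta_1,\zeta_2)-F(\zeta_1',\zeta_2)-F(\zeta_1,\zeta_2')+F(\zeta_1',\zeta_2').$$

Let $\psi_k$ be the Hermite component of $\psi$ of degree $k$. Since $\mathbf E[F\mid\zeta_1]=\sum_k2^{-k/2}\psi_k(\zeta_1)$,

$$\mathbf ED^2=4\big(\operatorname{Var}F-2\operatorname{Var}\mathbf E[F\mid\zeta_1]\big)=4\sum_{k\ge2}(1-2^{1-k})\,\mathbf E\psi_k^2\ \ge\ 2\,\mathbf E(\psi-\psi_0-\psi_1)^2.$$

Here $\psi_0=\mathbf E\psi$ and $\psi_1(z)=\langle g,z\rangle$, with $g$ as in (6).
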